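# Conformal Policy Learning in Adaptive Trials: Safety for Every Participant at the Bandit Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal policy learning (CPL) uses a completed experiment to bound the probability that a future individual is harmed by treatment. The bound does not cover the people in the experiment. We ask what it costs to extend it to each of the $N$ participants of an adaptive trial. The obstacle is that, wherever the control arm gives the sharper proxy for harm, the harm of treating can be measured sharply only by not treating.

We show that every trial which certifies its decisions through a learned choice of arm, as the selective calibration of CPL does, has worst-case regret of order at least $N^{2/3}$. We then break this barrier by running CPL at a random level, determined by an audit whose size is drawn by lottery. The resulting trial is exactly safe for every participant under every distribution. If the outcome regression has squared error $d/n$ on $n$ observations, its regret is $O(\sqrt{dN}\log N)$ for almost every harm budget. Up to logarithms, this is the rate of contextual bandits with no safety constraint. The lottery is necessary: up to logarithms, every trial with regret $\sqrt N$ must, with probability $N^{-1/2}$, withhold treatment from order $N$ people whom the oracle would treat.

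## 1 Introduction

A treatment rule that improves average outcomes can still leave many individuals worse off. Jin and Egami (2026) proposed conformal policy learning to limit this risk. Given a randomized experiment with binary outcomes, CPL chooses the treatment of a new individual so that the probability of harm is at most $\alpha$, without any modeling assumption.

The experiment itself carries no such guarantee, and the welfare lost in running it is not counted. In this paper, we remove the distinction between experiment and deployment. Individuals arrive one at a time, all data come from earlier decisions, and we require

$$
\mathbb P\big(Y_i(T_i)<Y_i(0)\big)\le\alpha\qquad\text{for every } i=1,\dots,N. \tag{1}
$$

Treating everyone with probability $\alpha$ satisfies (1). The question is how close such a trial can come to the welfare of the best safe policy.

The difficulty comes from the way harm is bounded. A harmed person fails under treatment and succeeds under control, so either event is a proxy for harm. The sharp bound uses whichever event is rarer, and CPL learns which one that is. When success under control is rarer, a policy learns nothing about the relevant proxy from the people it treats. It must pay for that information by withholding a useful treatment.

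**Example (AI-powered persuasion).** In the study analyzed by Jin and Egami, the success rates are $0.274$ under treatment and $0.100$ under control. The two proxies thus have average rates $0.726$ and $0.100$, and the control arm is much sharper. Yet the learned policies treat more than 90% of the test units.

### 1.1 Overview of contributions

We first show that committing to an arm is expensive. Any trial that certifies safety through a learned choice of arm has regret $\Omega(N^{2/3})$, already with two covariate values (Theorem 3.1).

Our main result is that this cost can be avoided. A wrong choice of arm makes CPL overstate the harm of its policy, so part of the budget goes unused. We estimate that part and add it to the calibration level as a *rebate*. An accurate estimate would require a large audit. We run large audits only rarely and scale up their findings, which removes almost all the bias at a small expected cost.

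The resulting trial satisfies (1) for every distribution and every regression method (Theorem 3.2). With an accurate regression method, its regret is $O(\sqrt{dN}\log N)$ whenever the optimal welfare has finite curvature at the budget $\alpha$ (Theorem 3.4). For every distribution, this holds at almost every $\alpha$. No margin condition is imposed on the treatment effect or on the difference between the two proxies.

Finally, we show that rare, very large audits are necessary (Theorem 3.6), and that the exceptional budgets cannot be removed (Theorem 3.7).

Section 2 introduces the setup, Section 3 presents the method and results, and Section 4 discusses their limits. Proofs are in the appendix.

### 1.2 Related Work

The closest work is Jin and Egami (2026). We use their proxy labels, selective calibration, and welfare score. Their guarantee concerns a new unit outside the labeled sample, and their optimality results are asymptotic. The sharp harm bound appears in Zhang et al. (2013) and Kallus (2022). Other work on policies that limit counterfactual harm includes Li et al. (2023), Li, Wu and Shi (2026), and Scauda et al. (2026). Prinster et al. (2026) use conformal calibration to regulate a new policy when the loss of an action is observable.

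Square-root regret is known for bandits with budgets (Badanidiyuru et al., 2018; Slivkins et al., 2023) and with per-round constraints (Pacchiano et al., 2021). In those models, playing an action reveals its cost. When the needed information can be bought only with an inferior action, the familiar rate is $N^{2/3}$ (Bartók et al., 2014), and Theorem 3.1 is an argument of that type. To our knowledge, no earlier method attains square-root regret under (1) against the sharp-bound oracle.

We borrow three further tools. Our exploration is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), and our induction over epochs adapts that of Simchi-Levi and Xu (2022) to a calibrated Lagrange multiplier. The rebate is a randomized multilevel estimator (McLeish, 2011; Rhee and Glynn, 2015), kept nonnegative by using increasing approximations (see Jacob and Thiery, 2015). Theorem 3.6 exploits the difficulty of approximating $|\theta|$ smoothly, as in Lepski et al. (1999). Nacu and Peres (2005) similarly relate smoothness to sample-size tails in coin simulation.

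## 2 Problem Setup and Conceptual Framework

### 2.1 Problem Setup

Fix $N\ge3$ and $\alpha\in(0,1/2]$. The triples $(X_i,Y_i(0),Y_i(1))$ are i.i.d. from an unknown distribution $P$ on $\mathcal X\times\{0,1\}^2$. A *trial* chooses $T_i\in\{0,1\}$ from $X_i$, the earlier observations, and independent randomness. It then observes $Y_i=Y_i(T_i)$. We call the trial *safe* if (1) holds for every $P$.

Write $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$ and $\tau=\mu_1-\mu_0$. For a possibly data-dependent function $f$, write $\langle f\rangle=\int f\,dP_X$.

### 2.2 Harm Rate and Regret

The proxy label is $Y^\dagger=TY+(1-T)(1-Y)$. In arm $t$, it equals zero with conditional probability $q_t(x)$, where

$$
q_0=\mu_0,\qquad q_1=1-\mu_1,\qquad \gamma:=\min\{q_0,q_1\}.
$$

The conditional probability of harm is at most $\gamma(x)$, and some coupling of the potential outcomes attains this bound. The law of the observed data does not depend on the coupling. Hence a trial is safe if and only if $\mathbb E[T_i\gamma(X_i)]\le\alpha$ for all $i$ and $P$.

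For a policy $\pi:\mathcal X\to[0,1]$, let $w(\pi)=\langle\pi\tau\rangle$ be its welfare gain and $c(\pi)=\langle\pi\gamma\rangle$ its worst-case harm rate. Define

$$
V(b)=\max\{w(\pi):c(\pi)\le b\},\qquad b\ge0.
$$

The maximum is attained by a policy $\pi_b^*$ that thresholds $\tau/\gamma$, with randomization at ties. The policy $\pi^*=\pi^*_\alpha$ is the welfare-optimal oracle of Jin and Egami. The regret of a trial is

$$
R_N=N\,V(\alpha)-\sum_{i=1}^N\mathbb E[T_i\tau(X_i)].
$$

### 2.3 Connecting Regret to Bias and Variance

The function $V$ is concave and nondecreasing, with values in $[0,1]$. Its right derivative $\lambda$ at $\alpha$ therefore lies in $[0,1/\alpha]$. Define the *curvature* $M(\alpha)\in[0,\infty]$ as the smallest $M$ such that

$$
V(b)\ge V(\alpha)+\lambda(b-\alpha)-M(b-\alpha)^2\qquad\text{for all } b\ge0. \tag{2}
$$

A trial that optimally spends a random budget $b$ loses at most $\lambda\,\mathbb E(\alpha-b)+M(\alpha)\,\mathbb E(b-\alpha)^2$ per participant. Bias in the budget thus has a first-order cost, while noise has a second-order cost. The next lemma shows that this applies to almost every budget.

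**Lemma 2.1.** *For every $P$, every $\underline\alpha\in(0,1/2)$ and every $t\ge6/\underline\alpha^2$, the set $\{\alpha\in[\underline\alpha,1/2]:M(\alpha)>t\}$ has Lebesgue measure at most $12/(\underline\alpha t)$.*

## 3 Conformal Policy Learning with Adaptive Trials

### 3.1 Warm-up: Direct Application of Selective Calibration

For an *arm rule* $a:\mathcal X\to[0,1]$, put $q_a=aq_1+(1-a)q_0\ge\gamma$. We call a trial *arm-certified* if there are arm rules $a_i$, computed from the earlier observations and independent randomness, such that

$$
\mathbb E[T_i\,q_{a_i}(X_i)]\le\alpha\qquad\text{for all } i \text{ and } P. \tag{3}
$$

Treating with probability at most $\alpha$ satisfies (3). So does CPL calibrated on fresh randomized data, for any inclusion function. To see this, let $a(x)$ be the probability that a selected unit with covariate $x$ is treated. Give the test unit the proxy label of an arm drawn with that probability. It is then weighted exchangeable with the selected units, and (3) follows from Tibshirani et al. (2019).

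For $\alpha\le1/16$ and $|\theta|\le\alpha/2$, let $P_\theta$ have $X$ uniform on $\{1,2\}$ and

$$
\mu_0(1)=\alpha+\theta,\qquad \mu_1(1)=1-\alpha,\qquad \mu_0(2)=\tfrac14,\qquad \mu_1(2)=\tfrac12. \tag{4}
$$

The oracle treats all of stratum 1 and spends the remaining budget on stratum 2. The function $V$ has slope one on $[\alpha/2,2\alpha]$, so $M(\alpha)\le6/\alpha^2$ throughout the family. The sign of $\theta$ determines the sharper arm in stratum 1. Information about $\theta$ comes only from the

$$
W=\#\{i\le N:X_i=1,\ T_i=0\}
$$

participants in that stratum who are denied treatment.

**Theorem 3.1.** *For $\alpha\le1/16$, every arm-certified trial has $\sup_\theta R_N(P_\theta)\ge\alpha N^{2/3}/64$.*

The proof is in Appendix A.1. Learning the sign of $\theta$ costs about $\theta^{-2}$ withheld treatments, while guessing it wastes about $N|\theta|$ of the budget.

### 3.2 Proposed Method: CPL with a Rebate

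A *pilot unit* is a participant treated with probability $\alpha$, independently of everything else. Pilot units satisfy (1). Write $e_1=\alpha$ and $e_0=1-\alpha$.

**Calibration.** Given fitted functions $\hat\mu_0,\hat\mu_1$ with values in $[0,1]$, form the plug-in estimates $\hat\tau$ and $\hat\gamma$, and the arm rule $\hat a=\mathbf 1\{1-\hat\mu_1\le\hat\mu_0\}$. For $\epsilon>0$, give each unit the randomized score

$$
s=-\frac{\hat\tau(X)+\epsilon\zeta}{\hat\gamma(X)+\epsilon}.
$$

Here $\zeta$ is independent and symmetric, with $\mathbb P(\zeta>t)=1/(2+t)$ for $t\ge0$. This noise provides exploration.

In a fold of pilot units, set $G_i=1$ with probability $\mathbf 1\{T_i=\hat a(X_i)\}\,\alpha/e_{T_i}$, and set $G_i=0$ otherwise. The p-value of a new unit with score $s$ is

$$
p(s)=\frac{1+\sum_iG_i\mathbf 1\{Y_i^\dagger=0,\ s_i\le s\}}{1+\sum_iG_i}.
$$

CPL at level $\beta$ treats the unit when $p(s)\le\beta$ and $s<0$. Let $\pi_\beta(x)$ be its treatment probability, averaged over the new unit's $\zeta$ only.

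**The rebate.** Calibration controls $\langle\pi q_{\hat a}\rangle$. This exceeds $c(\pi)$ by the *overcharge*

$$
B(\pi)=\langle\pi\,(q_{\hat a}-\gamma)\rangle\ge0.
$$

We audit the overcharge of a given policy $\pi'$ in stages. Stage $j$ has precision $\sigma_j=2^{-j}\sqrt\epsilon$ and uses $2n_0\sigma_j^{-2}$ new pilot units, where $n_0$ is specified below. On the first half, we refit the outcome regression to obtain an arm rule $\hat a_j$. On the second half, we compute the average $\hat B_j$ of

$$
\frac{\pi'(X_i)\,\mathbf 1\{Y_i^\dagger=0\}}{e_{T_i}}\Big(\mathbf 1\{T_i=\hat a(X_i)\}-\mathbf 1\{T_i=\hat a_j(X_i)\}\Big).
$$

These averages give increasing lower confidence bounds

$$
L_0=0,\qquad L_j=\min\big\{1,\ \max(L_{j-1},\hat B_j-\sigma_j)\big\}.
$$

We stop at a random stage and use its increment, scaled by the inverse probability of that stage.

> **Algorithm 1: CPL with a rebate**
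>
> **Input:** horizon $N$, level $\alpha$, a regression method, and a number $d\ge\log N$.
>
> Set $n_0=\lceil10^6d/\alpha^2\rceil$. Let $k_0$ be the least $k$ with $2^{-k}\le\alpha/8$, and let rule $k_0-1$ be pilot assignment.
>
> For epochs $k=k_0,k_0+1,\dots$, put $\epsilon=4^{-k}$ and $\alpha_0=\alpha-\epsilon$. Run the following steps, stopping after $N$ participants in total.
>
> 1. **Fit.** Assign $n_0\epsilon^{-2}$ participants by rule $k-1$. Fit $\hat\mu_0,\hat\mu_1$ on them.
> 2. **Calibrate.** Enroll two folds of $n_0/\epsilon$ pilot units each. They define the CPL policies $(\pi_\beta)$ and $(\pi'_\beta)$, respectively.
> 3. **Audit.** Draw $J\in\{1,\dots,k\}$ with probabilities $\omega_j\propto4^{-j}$. Among the next $3n_0\epsilon^{-2}$ participants, use the first ones for audit stages $1,\dots,J$ of $\pi'_{\alpha_0}$. Assign the rest by rule $k-1$. Set $\xi=(L_J-L_{J-1})/\omega_J$.
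> 4. **Update.** Rule $k$ draws $\beta$ uniformly from $\{\alpha_0,\ \alpha_0+2\xi\}$, afresh for each participant, and treats with probability $\pi_\beta(X)$.

All $k$ audit stages together need at most $\tfrac83n_0\epsilon^{-2}$ units, so they fit within Step 3. The epoch lengths are deterministic.

**Theorem 3.2.** *Algorithm 1 is safe, for every regression method and every input $d\ge\log N$.*

The proof is in Appendix A.2. It has two steps. The expected rebate is at most the expected overcharge at level $\alpha_0$, plus $\epsilon$. Since the rebate is nonnegative, paying it enlarges the policy and can only increase the overcharge.

### 3.3 Optimality of CPL with a Rebate

Safety needs no model, but low regret needs accurate regression.

**Assumption 3.3.** Take any $n\le N$ and any propensity $e:\mathcal X\to(0,1)$. Given $n$ i.i.d. observations from $P$ under this propensity, the regression method satisfies

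$$
\big\langle e(\hat\mu_1-\mu_1)^2+(1-e)(\hat\mu_0-\mu_0)^2\big\rangle\le d/n
$$

with probability at least $1-N^{-2}$.

This is the usual regression-oracle condition. Least squares over a finite class $\mathcal F$ containing the truth satisfies it with $d=O(\log(N|\mathcal F|))$. Cell means on $K$ strata satisfy it with $d=O(K\log N)$; see Appendix B. Nonparametric rates are covered by letting $d$ grow with $N$.

**Theorem 3.4.** *Under Assumption 3.3, Algorithm 1 satisfies*

$$
R_N\le C_\alpha\,\big(1+M(\alpha)\big)\sqrt{dN}\,\log N,
$$

*where $C_\alpha$ depends only on $\alpha$ and is polynomial in $1/\alpha$.*

The proof is in Appendix A.3. The algorithm does not need to know $M(\alpha)$.

To see why the lottery helps, note that stage $j$ is drawn with probability about $4^{-j}$. It costs about $4^jd/\epsilon$ participants and changes the estimate by about $2^{-j}\sqrt\epsilon$. Each stage thus contributes $d/\epsilon$ to the expected cost and $\epsilon$ to the variance. The last stage reduces the bias to order $\epsilon$. Running that stage every time would cost $d/\epsilon^2$.

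Combining the theorem with Lemma 2.1 removes the curvature from the bound.

**Corollary 3.5.** *For every $P$ satisfying Assumption 3.3 and every $\underline\alpha\in(0,1/2)$, the regret $R_N(\alpha)$ of Algorithm 1 run at level $\alpha$ obeys*

$$
\int_{\underline\alpha}^{1/2}R_N(\alpha)\,d\alpha\le C_{\underline\alpha}\sqrt{dN}\,\log^2N.
$$

Up to logarithms, $\sqrt{dN}$ is the minimax rate for unconstrained contextual bandits with a finite realizable class (Agarwal et al., 2012). On the family (4), Theorem 3.4 gives regret $O(\sqrt N\log^{3/2}N)$ uniformly in $\theta$, whereas arm-certified trials have worst-case regret $\Omega(N^{2/3})$.

### 3.4 Sharpness and the Role of the Lottery

The deepest audit in Algorithm 1 uses a constant fraction of an epoch. The next theorem shows that every trial with comparable regret must sometimes withhold treatment on this scale.

**Theorem 3.6.** *Let $\alpha\le1/16$ and $l=\lceil\log N\rceil$. Suppose a safe trial has $\sup_\theta R_N(P_\theta)\le R$, where $1\le R\le\alpha N/(48\,l^{3/2})$. Then, for some $\theta$,*

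$$
\mathbb P_\theta\left(W>\frac{\alpha N^2}{10^4\,l^2R^2}\right)\ge\frac RN.
$$

*In particular, for all large $N$, every safe trial has $\sup_\theta R_N(P_\theta)\ge c_\alpha\sqrt N/\log N$, where $c_\alpha>0$.*

Thus the minimax regret on the family (4) is $\sqrt N$ up to logarithms. At that rate, the event $W\approx N$ must have probability about $N^{-1/2}$, again up to logarithms.

Finally, the dependence on curvature cannot be dropped.

**Theorem 3.7.** *For $\alpha\le1/16$ and each $N$, there are two distributions on three strata such that every safe trial has $R_N\ge\alpha N^{2/3}/32$ under one of them.*

The proofs are in Appendices A.4 and A.5.

## 4 Discussion

For almost every harm budget, the guarantee of CPL can be extended to every participant at essentially the regret rate of an unconstrained bandit. To attain this rate, a trial must use the sharp harm bound without, in most runs, finding out which arm attains it.

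The result relies on (1) being an average over the history, as the guarantee of Jin and Egami is. After a deep audit, the harm rate conditional on the history can be well above $\alpha$. Under the conditions of Theorem 3.4, the root mean square excess of rule $k$ is $O(\sqrt k\,2^{-k})$, by (12) below. A decision maker who rules out rare large audits faces the tradeoff in Theorem 3.6.

Our constants are chosen to simplify the proofs and are far too large for direct use. We have not determined the optimal logarithmic factors or the optimal dependence on $M(\alpha)$.

## A Technical proofs

### A.1 Proof of Theorem 3.1

Under $P_\theta$, we have $\tau(2)=\gamma(2)$ and $D_\theta:=\tau(1)-\gamma(1)\ge1/2$. Also $V(\alpha)=\alpha+D_\theta/2$. Hence every safe trial satisfies

$$
R_N(P_\theta)=D_\theta\,\mathbb E_\theta W+S_\theta,\qquad S_\theta:=\sum_i\big(\alpha-\mathbb E_\theta[T_i\gamma(X_i)]\big)\ge0. \tag{5}
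$$

Take $\theta=\alpha N^{-1/3}/8$, and use subscripts $\pm$ for $P_{\pm\theta}$. We may assume $R_+\le N^{2/3}$.

By (3), $S_{\pm\theta}\ge\sum_i\mathbb E_\pm[T_i(q_{a_i}-\gamma)(X_i)]$. In stratum 1, the difference $q_{a_i}-\gamma$ equals $\theta(1-a_i(1))$ under $P_\theta$ and $\theta a_i(1)$ under $P_{-\theta}$. Each untreated participant in this stratum contributes at least $1/2\ge\theta$ to (5). Since $X_i$ is independent of $a_i$,

$$
R_++R_-\ge\frac\theta2\sum_i\big(1-\mathbb E_+a_i(1)+\mathbb E_-a_i(1)\big)\ge\frac{\theta N}2(1-\mathrm{TV}),
$$

where TV is the total variation distance between the two laws of the trial.

The laws differ only in the control outcomes of stratum 1. By the chain rule and the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/\{q(1-q)\}$, their Kullback–Leibler divergence is

$$
\mathbb E_+W\cdot\mathrm{kl}(\alpha+\theta,\alpha-\theta)\le2R_+\cdot16\theta^2/\alpha\le\alpha/2.
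$$

Pinsker's inequality gives $\mathrm{TV}\le1/2$. Thus $\max(R_+,R_-)\ge\theta N/8$. ∎

### A.2 Proof of Theorem 3.2

Fix an epoch $k$ that is completed within the horizon. Then $\epsilon^{-2}\le N$ and $k\le\log N$. Condition on everything up to the end of its Step 1.

For $\ell\in[0,\infty)$, put

$$
h_\ell=\hat\tau-\ell(\hat\gamma+\epsilon),\qquad \pi^{(\ell)}(x)=\mathbb P(s<-\ell\mid X=x),
$$

and set $\pi^{(\infty)}=0$. The law of $\zeta$ gives

$$
\big|\pi^{(\ell)}-\mathbf 1\{h_\ell>0\}\big|=\min\{\pi^{(\ell)},1-\pi^{(\ell)}\}=\frac1{2+|h_\ell|/\epsilon}. \tag{6}
$$

**Lemma A.1.** *There are variables $\ell_\beta\in[0,\infty]$ and $u_\beta\in[0,\max(1,\beta)]$, indexed by $\beta\ge0$ and determined by the first fold and auxiliary randomness, with the following properties.*

*(i) $\pi_\beta=\pi^{(\ell_\beta)}$, and $\ell_\beta$ is nonincreasing in $\beta$.*

*(ii) $\langle\pi_\beta q_{\hat a}\rangle\le u_\beta$, with equality if $\ell_\beta>0$.*

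*(iii) $\beta-\epsilon\le\mathbb Eu_\beta\le\beta$ and $\mathbb E(u_\beta-\beta)^2\le2\epsilon$.*

*(iv) The event $\mathcal E=\{|u_{\alpha_0}-\alpha|\le2\sqrt\epsilon\}$ has probability at least $1-2N^{-2}$.*

*Proof.* Each unit is selected with probability $\alpha$, independently of its covariate, score and potential outcomes. The number selected is therefore $m\sim\mathrm{Bin}(n,\alpha)$, where $n=n_0/\epsilon$. Call a selected unit *flagged* if $Y_i^\dagger=0$.

Put $r=\lfloor\beta(m+1)\rfloor$, and let $s_{(r)}$ be the $r$th smallest flagged score. Set it to $-\infty$ if $r=0$, and to $+\infty$ if fewer than $r$ units are flagged. Then $p(s)\le\beta$ exactly when $s<s_{(r)}$. This proves (i), with $\ell_\beta=\max(-s_{(r)},0)$.

The function $H(t)=\mathbb E[q_{\hat a}(X)\mathbf 1\{s\le t\}]$ is continuous. Set $U_i=H(s_i)$ for flagged units. For the other selected units, draw $U_i$ uniformly from $[H(\infty),1]$. Given $m$, the $U_i$ are i.i.d. uniform on $[0,1]$.

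Define $u_\beta=U_{(r)}$ for $\beta<1$, with $U_{(0)}=0$, and $u_\beta=\beta$ for $\beta\ge1$. Since $\langle\pi_\beta q_{\hat a}\rangle=H(\min(s_{(r)},0))$, part (ii) follows.

Given $m$, the variable $U_{(r)}$ has mean $r/(m+1)$ and variance at most $1/(m+1)$. Also $\mathbb E(m+1)^{-1}\le1/(\alpha n)\le\epsilon$. This gives (iii).

Finally, $\alpha n\ge10^6\epsilon^{-1}\log N$. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability at least $1-2N^{-2}$ we have $m\ge\alpha n/2$ and $|U_{(r)}-r/m|\le\sqrt\epsilon$ for all $r\le m$. On this event, $|r/m-\alpha_0|\le1/m\le\epsilon$ when $\beta=\alpha_0$. This gives (iv). ∎

We now prove the theorem. Define all $k$ audit stages, including those not run, from the potential outcomes of the participants in Step 3 and independent pilot assignments. Then $(L_1,\dots,L_k)$ is independent of $J$, and telescoping gives $\mathbb E\xi=\mathbb EL_k$.

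Write $B'=B(\pi'_{\alpha_0})$. Given $\pi'_{\alpha_0}$ and $\hat a_j$, the statistic $\hat B_j$ averages $n_0\sigma_j^{-2}$ independent terms in $[-1/\alpha,1/\alpha]$, each with mean

$$
\bar B_j=\langle\pi'_{\alpha_0}(q_{\hat a}-q_{\hat a_j})\rangle\le B'.
$$

By Hoeffding's inequality, for either sign,

$$
\mathbb P\big(\pm(\hat B_j-\bar B_j)>\sigma_j\big)\le\exp(-n_0\alpha^2/2)\le N^{-2}. \tag{7}
$$

Thus $L_k\le B'$ except with probability $k/N^2\le\epsilon$. Since $L_k\le1$ and the two folds have the same law,

$$
\mathbb E\xi\le\mathbb EB'+\epsilon=\mathbb EB(\pi_{\alpha_0})+\epsilon.
$$

The random level $\beta$ of rule $k$ is independent of the first fold. It satisfies $\beta\ge\alpha_0$ and $\mathbb E\beta=\alpha_0+\mathbb E\xi$. Lemma A.1 gives $\pi_\beta\ge\pi_{\alpha_0}$ and

$$
\mathbb Ec(\pi_\beta)=\mathbb E\langle\pi_\beta q_{\hat a}\rangle-\mathbb EB(\pi_\beta)\le\alpha_0+\mathbb E\xi-\mathbb EB(\pi_{\alpha_0})\le\alpha.
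$$

A participant in epoch $k+1$ is either a pilot unit or is assigned by rule $k$. Which case occurs depends only on the participant's position and that epoch's lottery, so it is independent of rule $k$. In both cases the harm probability is at most $\alpha$. All participants in epoch $k_0$ receive pilot assignment. ∎

### A.3 Proof of Theorem 3.4

Assume $M(\alpha)<\infty$, and set

$$
\Lambda=5/\alpha,\qquad\kappa=\alpha/1000,\qquad M=\max\{M(\alpha),\Lambda/\alpha\}.
$$

Then $\Lambda\kappa=1/200$ and $d/n_0\le\kappa^2$. Below, $C$ denotes constants that are polynomial in $1/\alpha$.

For a fit, put $\delta=|\hat\mu_0-\mu_0|+|\hat\mu_1-\mu_1|$. Each of $|\hat\tau-\tau|$, $|\hat\gamma-\gamma|$, $q_{\hat a}-\hat\gamma$ and $q_{\hat a}-\gamma$ is at most $\delta$. For a fit on $n_0\sigma^{-2}$ observations with propensity $e$, Assumption 3.3 gives

$$
\langle\min(e,1-e)\,\delta^2\rangle\le2\kappa^2\sigma^2 \tag{8}
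$$

with probability at least $1-N^{-2}$. For pilot data, this implies $\langle\delta\rangle\le\kappa\sigma\sqrt{2/\alpha}\le\sigma$.

Call $(\pi,b)$ a *plan* if $b\ge c(\pi)$. Define

$$
\Delta(\pi,b)=V(\alpha)+\lambda(b-\alpha)-w(\pi),\qquad\Psi(\pi,b)=\Delta(\pi,b)+M(b-\alpha)^2.
$$

Concavity gives $\Delta\ge0$, and (2) gives $\Delta(\pi_b^*,b)\le M(b-\alpha)^2$. Call the fit in Step 1 of an epoch *good* if $\langle\delta\rangle\le\sqrt\epsilon$ and

$$
\langle\delta\,|\pi-\pi^*|\rangle\le\kappa\{\Psi(\pi,b)+3000M\epsilon\}\qquad\text{for every plan }(\pi,b). \tag{9}
$$

**Step 1: a deterministic comparison.**

**Lemma A.2.** *Suppose the fit is good. Let $0\le\ell\le\Lambda-1$ and $\pi=\pi^{(\ell)}$. Let $(\pi,b)$ be a plan with $\ell\{b-c(\pi)\}=0$, and put $v=b-\alpha$. Then*

$$
\Delta(\pi,b)\le5Mv^2+62M\epsilon.
$$

*If also $b\ge\alpha/8$, then every plan $(\tilde\pi,\tilde b)$ satisfies*

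$$
\Gamma(\tilde\pi):=\big\langle|h_\ell|\,\big|\tilde\pi-\mathbf 1\{h_\ell>0\}\big|\big\rangle\le\tfrac32\Psi(\tilde\pi,\tilde b)+73Mv^2+527M\epsilon.
$$

*Proof.* By (6),

$$
\Gamma(\tilde\pi)=\langle h_\ell(\mathbf 1\{h_\ell>0\}-\tilde\pi)\rangle\le\epsilon+\langle h_\ell(\pi-\tilde\pi)\rangle.
$$

We have $|h_\ell-(\tau-\ell\gamma)|\le\Lambda\delta+\ell\epsilon$. Also $\ell c(\pi)=\ell b$ and $c(\tilde\pi)\le\tilde b$. Therefore

$$
\Gamma(\tilde\pi)\le w(\pi)-w(\tilde\pi)+\ell(\tilde b-b)+\Lambda\epsilon+\Lambda\langle\delta|\pi-\tilde\pi|\rangle.
$$

Put $z=\ell-\lambda$ and $\tilde v=\tilde b-\alpha$. Substitute the definition of $\Delta$, and apply (9) to both plans in the last term. Since $\Lambda\kappa=1/200$ and $\Lambda\le M$, we obtain

$$
\Gamma(\tilde\pi)+\tfrac12\Delta(\pi,b)\le\tfrac32\Delta(\tilde\pi,\tilde b)+z(\tilde v-v)+\tfrac M2(v^2+\tilde v^2)+31M\epsilon. \tag{10}
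$$

Taking $(\tilde\pi,\tilde b)=(\pi_b^*,b)$ proves the first claim.

For the second, first take $\tilde b=b-z/(8M)$ and $\tilde\pi=\pi^*_{\tilde b}$. This budget is nonnegative because $|z|\le\Lambda\le\alpha M$. The left side of (10) is nonnegative, so

$$
\frac{z^2}{8M}\le2M\tilde v^2+\frac M2v^2+31M\epsilon\le\frac{z^2}{16M}+\frac92Mv^2+31M\epsilon.
$$

Thus $z^2/M\le72Mv^2+496M\epsilon$. For an arbitrary plan, insert

$$
z(\tilde v-v)\le z^2/M+\tfrac M2(v^2+\tilde v^2)
$$

into (10) to finish the proof. ∎

**Step 2: the calibrated policies satisfy the lemma.** Suppose the fit is good. Define

$$
b_\beta=u_\beta-B(\pi_\beta),\qquad v_\beta=b_\beta-\alpha.
$$

By Lemma A.1(ii), $(\pi_\beta,b_\beta)$ is a plan, and $b_\beta=c(\pi_\beta)$ if $\ell_\beta>0$. Every overcharge is at most $\langle\delta\rangle\le\sqrt\epsilon\le\alpha/8$. On $\mathcal E$, we therefore have $|v_{\alpha_0}|\le3\sqrt\epsilon$ and $b_{\alpha_0}\ge\alpha/8$.

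We claim that $\ell:=\ell_{\alpha_0}\le\Lambda-1$ on $\mathcal E$. If $\ell>0$, then

$$
\langle\pi_{\alpha_0}\hat\gamma\rangle\ge u_{\alpha_0}-\sqrt\epsilon\ge\alpha/2,
$$

and in particular $\ell$ is finite. By (6), $\pi_{\alpha_0}h_\ell\ge-\epsilon$ pointwise, so $\ell\langle\pi_{\alpha_0}\hat\gamma\rangle\le1+\epsilon$. Hence $\ell\le4/\alpha\le\Lambda-1$.

Since $\ell_\beta$ is nonincreasing, on $\mathcal E$ the first part of Lemma A.2 applies at every $\beta\ge\alpha_0$. The second part applies at $\beta=\alpha_0$.

**Step 3: all fits are good with high probability.** The first fit uses pilot data. On the event (8), it has $\langle\delta\rangle\le\kappa\epsilon\sqrt{2/\alpha}$, and so it is good.

Now suppose the fit of epoch $k$ is good and $\mathcal E$ holds. Write $h=h_{\ell_{\alpha_0}}$. Given the past, the next training sample is i.i.d. with propensity $e=(\pi_{\alpha_0}+\pi_{\alpha_0+2\xi})/2$. Whatever the value of $\xi$, (6) gives

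$$
\min(e,1-e)\ge\frac1{2(2+|h|/\epsilon)}.
$$

Let $\delta_+$ be the error of the next fit, and suppose (8) holds for it, with $\sigma=\epsilon/4$. By Cauchy–Schwarz, every $f:\mathcal X\to[0,1]$ satisfies

$$
\langle\delta_+f\rangle\le\frac\kappa2\sqrt{\epsilon\,(2\epsilon+\langle|h|f\rangle)}\le\frac\kappa4\big(3\epsilon+\langle|h|f\rangle\big).
$$

Take $f=1$ in the first inequality and use $|h|\le2\Lambda$. This gives $\langle\delta_+\rangle\le\kappa\sqrt{\Lambda\epsilon}\le\sqrt{\epsilon/4}$.

Next take $f=|\tilde\pi-\pi^*|$ for a plan $(\tilde\pi,\tilde b)$. Since $\Psi(\pi^*,\alpha)=0$ and $v_{\alpha_0}^2\le9\epsilon$, Lemma A.2 yields

$$
\langle|h|f\rangle\le\Gamma(\tilde\pi)+\Gamma(\pi^*)\le\tfrac32\Psi(\tilde\pi,\tilde b)+2368M\epsilon.
$$

It follows that $\langle\delta_+f\rangle\le\kappa\{\Psi(\tilde\pi,\tilde b)+750M\epsilon\}$, which is (9) at scale $\epsilon/4$. By induction, the fit of epoch $k$ is good with probability at least $1-3k/N^2$.

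**Step 4: moments of the rebate.** Condition on a good fit. With probability at least $1-3k/N^2$, all audit stages satisfy (8) and neither deviation in (7) occurs. On this event, $B'-\sigma_j\le\bar B_j\le B'$, and hence

$$
B'-3\sigma_j\le L_j\le B'\qquad(j=0,\dots,k).
$$

The case $j=0$ uses $B'\le\sqrt\epsilon=\sigma_0$. In particular, $L_j-L_{j-1}\le6\sigma_j$.

We have $\sigma_k=\epsilon$ and $4^{-j}\le\omega_j\le4^{1-j}$. Also $\xi\le1/\epsilon$ always. Accounting for the exceptional event,

$$
\mathbb E\xi\ge\mathbb EB(\pi_{\alpha_0})-C\epsilon,\qquad\mathbb E\xi^2\le\sum_{j=1}^k36\sigma_j^24^j+\frac{3k}{N^2\epsilon^2}\le Ck\epsilon. \tag{11}
$$

**Step 5: the regret of rule $k$.** Continue to condition on a good fit, and let $\beta$ be the random level of the rule. Write

$$
v_\beta=(u_\beta-\beta)+(\beta-\alpha)-B(\pi_\beta).
$$

Lemma A.1(iii) and (11) give

$$
\mathbb Ev_\beta^2\le Ck\epsilon,\qquad-\mathbb Ev_\beta\le C\epsilon+\mathbb E\{B(\pi_\beta)-B(\pi_{\alpha_0})\}. \tag{12}
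$$

On $\mathcal E$, Lemma A.2 gives $\Delta(\pi_\beta,b_\beta)\le CM(v_\beta^2+\epsilon)$. Together with (9), it also gives

$$
B(\pi_\beta)-B(\pi_{\alpha_0})\le\langle\delta|\pi_\beta-\pi^*|\rangle+\langle\delta|\pi_{\alpha_0}-\pi^*|\rangle\le CM(v_\beta^2+\epsilon).
$$

Off $\mathcal E$, both quantities are at most $C/\epsilon$, so that event contributes at most $C\epsilon$ to their means. Therefore

$$
\mathbb E\{V(\alpha)-w(\pi_\beta)\}=\mathbb E\Delta(\pi_\beta,b_\beta)-\lambda\mathbb Ev_\beta\le CMk\epsilon.
$$

A participant's regret is at most 2. By Step 3, the same bound thus holds without conditioning on a good fit.

**Step 6: summation.** Rule $k$ is used on at most $Cn_0\epsilon^{-2}$ participants, at positions chosen independently of the rule. It contributes at most $CMkn_04^k$ to the regret.

The expected number of pilot units used for calibration and audit in epoch $k$ is at most

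$$
\frac{2n_0}\epsilon+\sum_{j=1}^k\omega_j\frac{8n_04^j}{3\epsilon}\le Ckn_04^k.
$$

Both contributions occur only when $n_016^k\le N$. Their sum over these epochs is at most $CM\sqrt{n_0N}\log N$. The first epoch contributes at most $2\min(N,Cd)\le C\sqrt{dN}$. This proves the theorem. ∎

*Proof of Corollary 3.5.* Since $R_N\le2N$, the bound in Theorem 3.4 remains true with $M(\alpha)$ replaced by $\min\{M(\alpha),N\}$. By Lemma 2.1, the integral of this function over $[\underline\alpha,1/2]$ is at most $6/\underline\alpha^2+(12/\underline\alpha)\log N$. ∎

### A.4 Proof of Theorem 3.6

Put $r=R/N$. Let $F=N^{-1}\sum_iT_i\mathbf 1\{X_i=2\}$ and $f(\theta)=\mathbb E_\theta F$. By the definition of $S_\theta$,

$$
\alpha-\frac{S_\theta}N=\gamma(1)\Big(\frac12-\frac{\mathbb E_\theta W}N\Big)+\frac{f(\theta)}4,\qquad\gamma(1)=\alpha+\min(\theta,0).
$$

By (5), $0\le S_\theta\le R$ and $\mathbb E_\theta W\le2R$. Hence

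$$
|f(\theta)-f^*(\theta)|\le4r,\qquad f^*(\theta):=2\alpha+|\theta|-\theta. \tag{13}
$$

We show that a trial cannot reproduce this kink unless $W$ has a heavy tail.

Set $\eta=24r\sqrt l$ and $m=\lfloor\alpha/(2\mathrm e^2l\eta^2)\rfloor$. The grid $\{j\eta:|j|\le l\}$ lies in $[-\alpha/2,\alpha/2]$ by the assumption on $R$. Let $\chi$ be the maximum of $\mathbb P_\theta(W>m)$ over this grid. Put $\bar f(\theta)=\mathbb E_\theta[F\mathbf 1\{W\le m\}]$. On the grid, $|f-\bar f|\le\chi$.

Generate the successive control outcomes in stratum 1 from an i.i.d. Bernoulli$(\alpha+\theta)$ sequence. All other randomness has a law free of $\theta$. The variable $F\mathbf 1\{W\le m\}$ uses only the first $m$ terms of the sequence. Hence $\bar f$ is the mean of a fixed $[0,1]$-valued function of $m$ Bernoulli variables, and is a polynomial in $\theta$.

For $|\theta|\le\alpha/2$, $p=\alpha+\theta$ and complex $z$, Cauchy–Schwarz gives

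$$
|\bar f(\theta+z)|\le(|p+z|+|1-p-z|)^m\le\Big(1+\frac{|z|^2}{p(1-p)}\Big)^{m/2}\le\exp(2m|z|^2/\alpha).
$$

Cauchy's estimate on the circle $|z|^2=l\alpha/(2m)$, with $(2l)!\le(2l)^{2l}$, yields

$$
|\bar f^{(2l)}(\theta)|\le(8\mathrm e\,lm/\alpha)^l.
$$

This also holds when $m=0$, since $\bar f$ is then constant.

Define the central difference

$$
\mathcal Dg=4^{-l}\sum_{j=-l}^l(-1)^j\binom{2l}{l+j}g(j\eta).
$$

The absolute values of its coefficients sum to one. The derivative bound gives

$$
|\mathcal D\bar f|\le(2\mathrm e\,lm\eta^2/\alpha)^l\le\mathrm e^{-l}\le r.
$$

On the grid, the second difference of $f^*$ equals $2\eta$ at zero and vanishes elsewhere. Therefore

$$
|\mathcal Df^*|=2\eta\,4^{-l}\binom{2l-2}{l-1}\ge\frac\eta{4\sqrt l}=6r.
$$

Combining these bounds with (13) gives $6r\le4r+\chi+r$, so $\chi\ge r$. The event $W>m$ implies

$$
W>\frac{\alpha}{2\mathrm e^2l\eta^2}>\frac{\alpha}{10^4l^2r^2},
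$$

which proves the first claim.

It follows from (5) that $2R\ge\alpha/(10^4l^2r)$, that is, $R^2\ge\alpha N/(2\cdot10^4l^2)$. For the second claim, apply this with $R=\max\{1,\sup_\theta R_N(P_\theta)\}$. If this value exceeds the range in the theorem, the claim is immediate for large $N$. ∎

### A.5 Proof of Theorem 3.7

Put $\eta=\alpha N^{-1/3}/8$. Give strata 1, 2 and 3 the probabilities $1/2$, $4\eta$ and $1/2-4\eta$. Set $(\mu_0,\mu_1)=(1/4,1/2)$ in stratum 2 and $(0,0)$ in stratum 3. In stratum 1, set $\mu_1=1/2$, with $\mu_0=2\alpha$ under $P_A$ and $\mu_0=2\alpha-2\eta$ under $P_B$.

Let $\phi\in[0,1]$ be the average over $i$ of the probability of treatment given the past and $X_i=2$.

Under $P_A$, the oracle treats stratum 1, which exhausts its budget. The function $\tau-2\gamma$ is at least $1/8$ in stratum 1 and equals $-1/4$ in stratum 2. Subtracting twice the nonnegative unused budget from the regret gives

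$$
R_A\ge\tfrac18\mathbb E_AW+\eta N\,\mathbb E_A\phi.
$$

Under $P_B$, the oracle can afford to treat everyone, so $R_B\ge\eta N(1-\mathbb E_B\phi)$. Thus $R_A+R_B\ge\eta N(1-\mathrm{TV})$.

We may assume $R_A\le N^{2/3}$. The divergence between the two laws is then

$$
\mathbb E_AW\cdot\mathrm{kl}(2\alpha,2\alpha-2\eta)\le8R_A\cdot8\eta^2/\alpha\le\alpha.
$$

Hence $\mathrm{TV}\le1/2$, and $\max(R_A,R_B)\ge\eta N/4$. ∎

## B Auxiliary lemmas

*Proof of Lemma 2.1.* Fix $\alpha\ge\underline\alpha$ and $u\ge-\alpha$ with $u\ne0$. Consider the ratio

$$
\{V(\alpha)+\lambda u-V(\alpha+u)\}/u^2,
$$

whose supremum over $u$ is $M(\alpha)$. If $|u|\ge\underline\alpha/2$, the numerator is at most $1+|u|/\underline\alpha$, so the ratio is at most $6/\underline\alpha^2$.

Let $\nu$ be the measure $-V''$ restricted to $(\underline\alpha/2,\infty)$. Its total mass is at most $2/\underline\alpha$. If $|u|<\underline\alpha/2$, the numerator is at most $|u|\,\nu([\alpha-|u|,\alpha+|u|])$. The ratio is then at most $2\nu^*(\alpha)$, where $\nu^*$ is the centered Hardy–Littlewood maximal function.

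The weak-type maximal inequality states that $\{\nu^*>y\}$ has Lebesgue measure at most $3\nu(\mathbb R)/y$. Taking $y=t/2$ proves the lemma. ∎

**Lemma B.1.** *If $|\mathcal X|=K$, the empirical means in the $2K$ covariate–treatment cells satisfy Assumption 3.3 with $d=CK\log N$, for an absolute constant $C$.*

*Proof.* Assign any value in $[0,1]$ to empty cells. The claim is trivial if $K\ge N$, so assume $K<N$. Let $C'$ be a large absolute constant. A cell of probability $p\le C'\log N/n$ contributes at most $p$ to the squared error.

Any other cell contains at least $np/2$ observations except with probability $N^{-5}$, by Chernoff's inequality. Given such a count, Hoeffding's inequality bounds the cell's contribution by $C'\log N/n$, except with probability $N^{-5}$. A union bound over the cells completes the proof. ∎
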